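# Multi-Label Learning with Pairwise Relevance Ordering under Arbitrary Tie-Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

Asking which of two labels is more relevant is a cheap way to annotate multi-label data. Most label pairs are tied, however, and the analysis of learning with pairwise relevance ordering (PRO) assumes that ties are broken by a fair coin. In this paper, we ask what PRO costs when the annotator promises only never to contradict the true labels. Suppose that each instance has $s$ relevant labels among $q$, and let $b=\min\{1/(s\varepsilon^2),\,s+\ln(1/\varepsilon)\}$. We show that excess ranking loss $\varepsilon$ is attainable if and only if the number $K$ of comparisons per instance is at least of order $\min\{q,\sqrt{qb}\}$. Between this threshold and $K=q/4$, the sample complexity is $\exp(\Theta(qb/K))$ up to polynomial factors. A non-adaptive cost-sensitive estimator attains this bound, and no adaptive scheme improves on it. Uniformly random pairs have the same threshold but need far more data: $\exp(\tilde\Theta(\min\{\sqrt q,\,q/\sqrt K\}))$ instances for fixed $s$ and $\varepsilon$.

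## 1 Introduction

Multi-label learning predicts which of many labels apply to an object. Since complete label sets are expensive, Xie and Huang [2021] proposed learning with pairwise relevance ordering (PRO). For each instance, an annotator sees $K$ label pairs and picks the more relevant label of each pair. The answer $j\succ k$ excludes a single case, namely that $k$ is relevant and $j$ is not.

When labels are sparse, almost every pair consists of two irrelevant labels, so almost every answer is a broken tie. Xie and Huang break ties uniformly at random, both in the proof of their Lemma 1 and in their experiments. A person need not behave in this way. Someone who must choose between two diseases that a patient does not have may pick the more familiar one, or the one that resembles the true diagnosis. Such preferences do not average out.

We therefore keep only the promise that answers never contradict the labels, and ask how many comparisons and how many instances are needed. We assume that the number $s$ of relevant labels is known, and prove that uncertainty about it causes an error which no amount of data removes. For fixed $s$, a fixed small accuracy and a hypothesis class of bounded complexity, the answer is as follows.

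| Tie-breaking | Pairs | Smallest workable $K$ | $\ln$(number of instances) |
|---|---|---|---|
| fair coin | random | $1$ | $O(\ln q)$ |
| arbitrary | chosen, even adaptively | $\Theta(\sqrt q)$ | $\Theta(q/K)\pm O(\ln q)$ |
| arbitrary | random, $K=o(q^2)$ | $\Theta(\sqrt q)$ | $\tilde\Theta(\min\{\sqrt q,\ q/\sqrt K\})$ |

Here $\tilde\Theta$ hides powers of $\ln q$. Learning thus becomes possible with about $\sqrt q$ comparisons, although at that budget most instances have no comparison involving a relevant label. The choice of pairs then matters greatly. A polynomial sample size requires about $q/\ln q$ well-chosen pairs, but at least about $q^2/\ln^2q$ random pairs.

## 2 Related Works

Label comparisons have been used for multi-label active learning [Huang et al., 2015], for PRO [Xie and Huang, 2021] and for multi-class learning [Yona et al., 2022]. A tied comparison is also a question with two correct answers. Joshi et al. [2025] and Hanneke et al. [2026] study learning from a demonstrator who chooses freely among correct answers. Their results concern one demonstration per instance and depend on a class that models which answers are correct. We leave the label distribution unrestricted and vary the number of answers per instance.

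The closest earlier result is in voting theory. Halpern et al. [2024] characterize the positional scoring rules that can be computed exactly when each voter ranks a small subset of candidates. The link between few comparisons and low-degree polynomials of the rank is present in their work, and our Theorem 3(c) is a version of their impossibility result for comparison queries. Our main results concern approximation, sample size and random pairs, which exact computability does not determine.

Our analytic tools come from polynomial approximation. Square-root thresholds appear in approximate inclusion–exclusion [Linial and Nisan, 1990, Kahn et al., 1996] and in the degrees of symmetric functions [Nayak and Wu, 1999, Buhrman et al., 1999, de Wolf, 2008]. Trade-offs of the form $\exp(D^2/K)$ are due to Bogdanov et al. [2019] and Huang and Viola [2022]. Related ones govern population recovery [Polyanskiy et al., 2017] and mixtures of binomials [Vinayak et al., 2019]. Lemma 2 is a variant of these facts, proved by a classical diagonalization [Diaconis et al., 2008]. What we add is a two-way reduction between adaptive label comparisons and these univariate problems, together with the analysis of random pairs.

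## 3 Preliminaries

Let $\boldsymbol x\in\mathcal X$ be an instance and $\boldsymbol y\in\{0,1\}^q$ its label vector, with $|\boldsymbol y|$ relevant labels. For scores $\boldsymbol f\in\mathbb R^q$, the normalized ranking loss is

$$L(\boldsymbol f,\boldsymbol y)=\frac1{|\boldsymbol y|(q-|\boldsymbol y|)}\sum_{j:y_j=1}\ \sum_{k:y_k=0}\phi(f_j-f_k),\qquad \phi(u)=I(u<0)+\tfrac12I(u=0).$$

The risk of a scoring function is $R(\boldsymbol f)=\mathbb E\,L(\boldsymbol f(\boldsymbol x),\boldsymbol y)$. Our upper bounds use only $0\le\phi\le1$ and $\phi(u)+\phi(-u)=1$, so they also cover the sigmoid surrogate. Put

$$\ell_j(\boldsymbol f)=\frac1{q-1}\sum_{k\ne j}\phi(f_j-f_k)\in[0,1].$$

Each pair of relevant labels contributes exactly one to $(q-1)\sum_jy_j\ell_j$. Hence, when $|\boldsymbol y|=s$,

$$L(\boldsymbol f,\boldsymbol y)=\frac{q-1}{s(q-s)}\sum_jy_j\ell_j(\boldsymbol f)-\frac{s-1}{2(q-s)}.\tag{1}$$

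We measure a class $\mathcal F$ of scoring functions by a number $\Gamma\ge1$ such that the functions $(\boldsymbol x,j)\mapsto\ell_j(\boldsymbol f(\boldsymbol x))$ have empirical Rademacher complexity at most $\sqrt{\Gamma/n}$ on any $n$ points. For a finite class with at least two members, $\Gamma=2\ln|\mathcal F|$ works. We assume that empirical minimizers exist.

Unless stated otherwise, $1\le s\le q/8$ and $0<\varepsilon\le1/200$. The letters $c,C$ denote positive absolute constants whose values may change. Define

$$b=\min\Big\{\frac1{s\varepsilon^2},\ s+\ln\frac1\varepsilon\Big\},\qquad \Delta(m)=\min\{m,\sqrt{mb}\},\qquad \Delta=\Delta(q).$$

## 4 Learning with Arbitrary Tie-Breaking

In this section, we formulate the problem and construct a nearly unbiased risk estimator. Proofs not given here or in Section 5 are in the supplementary material.

### 4.1 The Framework

The annotator's potential answers on an instance form a tournament $T$, that is, an orientation of all label pairs. We call $T$ *consistent* with $\boldsymbol y$ if every relevant label beats every irrelevant label. Examples $(\boldsymbol x,\boldsymbol y,T)$ are i.i.d. from any distribution under which $|\boldsymbol y|=s$ and $T$ is consistent with $\boldsymbol y$. In particular, $T$ need not be transitive or agree with the order of the class probabilities.

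For each of $n$ examples in turn, the learner sees $\boldsymbol x$ and the answers on $K\ge1$ pairs. It may choose each pair using all earlier answers, and it may output any scoring function. It is *$\varepsilon$-accurate for $\mathcal F$* if, for every such distribution,

$$\mathbb E\,R(\hat{\boldsymbol f})\le\inf_{\boldsymbol f\in\mathcal F}R(\boldsymbol f)+\varepsilon .$$

The difficulty is visible with $q=3$ and $s=1$. Compare an equal mixture of $1\succ2\succ3$ and $3\succ2\succ1$ with an equal mixture of $2\succ1\succ3$ and $3\succ1\succ2$. Every single comparison is a fair coin in both. Yet label 1 is relevant half of the time in the first mixture and never in the second.

### 4.2 The Proposed Method

Let $t_j$ be the number of labels that beat $j$. Consistency gives $y_j=I(t_j<s)$. Few labels of a tournament can have $t_j$ close to $s$, so a low-degree polynomial recovers most labels.

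**Lemma 1.** *Let $s<m$. There is a polynomial $P$ of degree at most $\min\{m-1,C\Delta(m)\}$, with $|P|\le1$ on $\{0,\dots,m-1\}$, such that*

$$\sum_j|P(t_j)-y_j|\le\varepsilon s$$

*for every tournament on $m$ labels that is consistent with a vector $\boldsymbol y$ having $|\boldsymbol y|=s$.*

Let $H_{M,K}(\cdot\mid t)$ be the hypergeometric law of the number $\xi$ of marked items in a random $K$-subset of $M$ items, of which $t$ are marked.

**Lemma 2.** *Let $0\le D\le K\le M$ and $\xi\sim H_{M,K}(\cdot\mid t)$.*

*(a) If $P$ has degree at most $D$ and $|P|\le1$ on $\{0,\dots,M\}$, there is a function $g$ with $\mathbb E[g(\xi)\mid t]=P(t)$ for all $t$ and*

$$|g|\le\sqrt{K+1}\;2^{(D+1)^2/(K+1)}.$$

*(b) Suppose that $K+1\le\frac23(M+1)$. If two laws of $t$ have equal moments up to order $D$, the induced laws of $\xi$ are within total variation distance $\sqrt M\exp(-(D+1)^2/(12K))$.*

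The function $g$ is explicit. If $P(t)=\sum_da_d\binom td$, then $g(\xi)=\sum_da_d\binom\xi d\binom Md/\binom Kd$.

The method uses a *star* of comparisons. Take $P$ from Lemma 1 with $m=q$ and accuracy $\varepsilon/8$, which changes $b$ by at most a constant factor. For $\deg P\le K\le q-1$, take $g$ from Lemma 2 with $M=q-1$. On instance $i$, draw a uniform label $j_i$, compare it with $K$ distinct uniform opponents, and count its defeats $\xi_i$. Let $\hat{\boldsymbol f}$ minimize over $\mathcal F$ the cost-sensitive risk

$$\widehat R(\boldsymbol f)=\frac{q(q-1)}{s(q-s)}\cdot\frac1n\sum_{i=1}^ng(\xi_i)\,\ell_{j_i}(\boldsymbol f(\boldsymbol x_i))-\frac{s-1}{2(q-s)}.\tag{2}$$

**Theorem 1.** *For every distribution of Section 4.1 and every $\boldsymbol f$, we have $|\mathbb E\widehat R(\boldsymbol f)-R(\boldsymbol f)|\le\varepsilon/7$.*

*Proof.* Given the example and $j_i=j$, the count $\xi_i$ has law $H_{q-1,K}(\cdot\mid t_j)$. By Eq.(1),

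$$\mathbb E\widehat R(\boldsymbol f)-R(\boldsymbol f)=\frac{q-1}{s(q-s)}\,\mathbb E\sum_j\big(P(t_j)-y_j\big)\ell_j(\boldsymbol f(\boldsymbol x)).$$

By Lemma 1, the absolute value is at most $\frac{q-1}{q-s}\cdot\frac\varepsilon8\le\frac\varepsilon7$. $\square$

For $K=q-1$, the choice $g(\xi)=I(\xi<s)$ is exactly unbiased. With fair coins, the linear polynomial $P(t)=(q+s-1-2t)/q$ already satisfies $\mathbb E[P(t_j)\mid\boldsymbol x,\boldsymbol y]=y_j$. This is why one pair and polynomially many instances suffice in that model.

## 5 Theoretical Analysis

We first bound the estimation error of the proposed method and show that the bound is optimal. We then treat random pairs and uncertain label counts.

**Theorem 2.** *If $\min\{q-1,C\Delta\}\le K\le q-1$, the minimizer of Eq.(2) is $\varepsilon$-accurate for $\mathcal F$ whenever*

$$n\ge64\,\Gamma q^3\varepsilon^{-2}\exp(C\Delta^2/K).$$

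The lower bounds use *insertion orders*. Split the labels into a buffer $V$ of size $M$, an ordered block $S$ and an ordered remainder. Order $V$ uniformly at random, insert $S$ after the first $t$ buffer labels, and place the remainder last. The next lemma shows that no strategy learns more about $t$ than a star does.

**Lemma 3.** *Consider an insertion order.*

*(a) For a set $E$ of pairs, let $W\le|E|$ be the number of buffer labels connected to $S$ by paths of $E$ inside $S\cup V$. The probability of any pattern of answers on $E$ is a polynomial in $t$ of degree at most $W$.*

*(b) If $K\le M$, the transcript of any adaptive strategy with $K$ comparisons can be generated from one draw of $H_{M,K}(\cdot\mid t)$, without knowing $t$.*

If $|S|=s$ and the first $s$ labels are relevant, the relevant fraction of the block is $\rho(t)=(1-t/s)_+$. Low-order moments of $t$ do not determine its mean.

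**Lemma 4.** *If $M\ge4s$, there are an integer $D\ge0$ with $D+1\ge c\Delta(M)$ and laws $\mu_0,\mu_1$ on $\{0,\dots,M\}$ that have equal moments up to order $D$ and satisfy $\mathbb E_{\mu_0}\rho-\mathbb E_{\mu_1}\rho>64\varepsilon$.*

**Theorem 3.** *Each statement below holds for some class of two constant scoring functions, even if the annotator is known to be transitive.*

*(a) If $K<c\Delta$, no learner is $\varepsilon$-accurate, whatever $n$ is.*

*(b) If $K\le q/4$, every $\varepsilon$-accurate learner needs $n\ge\exp(c\Delta^2/K)/(2\sqrt q)$.*

*(c) If $K\le q-2$, the worst-case excess risk of every learner stays bounded away from zero as $n\to\infty$.*

Theorems 2 and 3 place the threshold at $K=\Theta(\Delta)$. For $C\Delta\le K\le q/4$, we have $\Delta^2=qb$ and $\ln(1/\varepsilon)\le b+\ln s$. The worst-case sample complexity over classes of bounded complexity therefore satisfies

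$$\ln n=\Theta(qb/K)\pm O(\ln q).$$

The construction for part (a) with $K=1$ also limits every loss that is a sum of separate terms over randomly drawn pairs, including that of Xie and Huang [2021]. The population risk of such a loss depends only on the laws of single comparisons. Once $q/s$ exceeds a constant, a population minimizer has excess risk above $1/200$ on some distribution, however many pairs are annotated.

We now turn to the original protocol, in which each instance comes with $K$ distinct uniformly random pairs.

**Theorem 4.** *Let $Q=\min\{q,q^2/K\}$, and suppose that $Q\ge125s$ and $\varepsilon\ge1/q$. With random pairs, the following hold.*

*(a) For some class of two constant scoring functions, every $\varepsilon$-accurate learner needs*

$$n\ge\tfrac12e^{-s}\big(e\max\{1,q/K\}\big)^{c\Delta(Q)},$$

*even if the annotator is transitive.*

*(b) If $K\ge\min\{q-1,C\Delta\}$, then $n\ge\Gamma\exp(C\Delta(Q)\ln^2q)$ instances suffice for any $\mathcal F$. If also $K\le q$, then $n\ge\Gamma q^{C\Delta}$ instances suffice.*

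For fixed $s$ and $\varepsilon$, the sample complexity is thus $q^{\Theta(\sqrt q)}$ throughout the range $C\sqrt q\le K\le q^{0.99}$. Additional random pairs do not change the order of the exponent there, whereas stars reduce it to $q/K$. Beyond $K\approx q$, random pairs begin to help, because they eliminate all but about $q^2/K$ candidate labels.

Finally, we determine the cost of not knowing $s$ exactly.

**Theorem 5.** *Suppose only that $s\le|\boldsymbol y|\le s+r$, for an integer $1\le r\le s$. Under the conditions of Theorem 2, the minimizer of Eq.(2) has expected excess risk at most $\varepsilon+14r/s$. Conversely, for some two-element class, every learner has worst-case expected excess risk at least $r/(64s)$, for all $K$ and $n$.*

## 6 Conclusion

We studied PRO for annotators who never contradict the labels but break ties as they please. We determined, up to constants, the number of comparisons needed per instance and the exponent of the sample complexity, and showed that comparing one label with many opponents is optimal in this sense. For random pairs, our exponents match up to logarithmic factors when $s$ is small relative to $\Delta(Q)$. Removing those factors and treating dense labels under random pairs remain open. The results are statistical and worst-case: we ran no experiments and do not address the cost of minimizing Eq.(2).

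## References

- A. Bogdanov, N. Mande, J. Thaler, C. Williamson. Approximate degree, secret sharing, and concentration phenomena. RANDOM, 2019.
- H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. FOCS, 1999.
- R. de Wolf. A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions. Quantum Information and Computation, 2008.
- P. Diaconis, K. Khare, L. Saloff-Coste. Gibbs sampling, exponential families and orthogonal polynomials. Statistical Science, 2008.
- D. Halpern, S. Hossain, J. Tucker-Foltz. Computing voting rules with elicited incomplete votes. EC, 2024.
- S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri, K. Wang. PAC learning with multiple correct answers. arXiv:2611.05133, 2026.
- S.-J. Huang, S. Chen, Z.-H. Zhou. Multi-label active learning: query type matters. IJCAI, 2015.
- X. Huang, E. Viola. Approximate degree, weight, and indistinguishability. ACM Transactions on Computation Theory, 2022.
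- N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma, N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
- J. Kahn, N. Linial, A. Samorodnitsky. Inclusion-exclusion: exact and approximate. Combinatorica, 1996.
- N. Linial, N. Nisan. Approximate inclusion-exclusion. Combinatorica, 1990.
- A. Nayak, F. Wu. The quantum query complexity of approximating the median and related statistics. STOC, 1999.
- Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT, 2017.
- R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. ICML, 2019.
- M.-K. Xie, S.-J. Huang. Multi-label learning with pairwise relevance ordering. NeurIPS, 2021.
- G. Yona, S. Moran, G. Elidan, A. Globerson. Active learning with label comparisons. UAI, 2022.

# Supplementary Material

## 1 Proof of Lemma 1

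Among any $v$ labels of a tournament, some label loses to at least $(v-1)/2$ of the others, and some label beats at least that many. Hence at most $2i+1$ irrelevant labels have $t_j\le s+i$, and at most $2i+1$ relevant labels have $t_j\ge s-1-i$.

Call $\beta$ an *envelope* if $|P(t)-I(t<s)|\le\beta(t)$ and $\beta$ is non-decreasing on the integers $t<s$ and non-increasing on the integers $t\ge s$. Applying the preceding counts to each superlevel set of $\beta$ gives

$$\sum_j|P(t_j)-y_j|\le2\sum_{t=0}^{m-1}\beta(t).\tag{3}$$

Put $M=m-1$. Exact interpolation has degree at most $M$ and no error, so it suffices to construct $P$ with degree $O(\sqrt{mb})$.

Write $t=M\sin^2(\theta/2)$ with $\theta\in[0,\pi]$. For an integer $k\ge1$, let

$$F=\Big(\frac{\sin(k\theta/2)}{k\sin(\theta/2)}\Big)^2,\qquad w=\frac M{k^2}.$$

The Fejér kernel $F$ is a polynomial in $t$ of degree $k-1$, and $0\le F\le\min\{1,w/t\}$. Also $F\ge4/\pi^2>1/3$ when $\theta\le\pi/k$, which holds whenever $t\le w$. Let $C_0\ge1$ be a large constant.

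**Case 1: $\varepsilon s\ge C_0$.** Here $b=1/(s\varepsilon^2)$. Normalize $F^2$ to a probability density on the circle, the Jackson kernel. The bounds on $F$ show that its mass outside $[-\alpha,\alpha]$ is at most $C(k\alpha)^{-3}$.

Let $\theta_0$ correspond to $t_0=s-\frac12$, and let $P$ be the convolution of this density with the indicator of $[-\theta_0,\theta_0]$. Then $P$ is a polynomial in $t$ of degree at most $2k-2$ with values in $[0,1]$. Since $|\theta-\theta_0|\ge2|\sqrt t-\sqrt{t_0}|/\sqrt M$, an envelope is

$$\beta(t)=\min\Big\{1,\ C\big(\sqrt w/|\sqrt t-\sqrt{t_0}|\big)^3\Big\}.$$

Substituting $t=u^2$ gives

$$\sum_t\beta(t)\le2+\int_0^\infty\beta(t)\,dt\le C(1+\sqrt{ws}+w).$$

Take $k=\lceil C_0\sqrt{M/s}/\varepsilon\rceil$, so that $w\le\varepsilon^2s/C_0^2$. For $C_0$ large enough, the right side of Eq.(3) is at most $\varepsilon s$. The degree is $O(\sqrt{mb})$.

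**Case 2: $\varepsilon s<C_0$.** Put $\Lambda=s+\ln(1/\varepsilon)$. Since $1/(s\varepsilon^2)\ge\max\{s/C_0^2,\,1/(C_0\varepsilon)\}$, we have $\Lambda=O(b)$. We interpolate near zero and damp elsewhere, an idea of Kahn et al. [1996].

Let $h=\lceil200\Lambda\rceil$. If $h\ge M$, exact interpolation has degree at most $\sqrt{Mh}=O(\sqrt{mb})$. Otherwise take $k=\lfloor\sqrt{M/\Lambda}\rfloor$, so that $\Lambda\le w\le4\Lambda$. Let $J$ be the polynomial of degree at most $h$ with $J(i)=F(i)^{-(h+2)}$ for $0\le i<s$ and $J(i)=0$ for $s\le i\le h$. Then $P=F^{h+2}J$ is exact on $\{0,\dots,h\}$ and has degree at most $(h+2)k=O(\sqrt{mb})$.

For $t>h$, the absolute values of the Lagrange basis polynomials sum to at most

$$\sum_{i=0}^h\frac{t^h}{i!\,(h-i)!}\le\Big(\frac{2et}h\Big)^h.$$

Therefore

$$|P(t)|\le\Big(\frac{3w}t\Big)^{h+2}\Big(\frac{2et}h\Big)^h=\Big(\frac{6ew}h\Big)^h\Big(\frac{3w}t\Big)^2\le e^{-h}\Big(\frac ht\Big)^2.$$

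An envelope is $\beta(t)=I(t\ge s)\,e^{-h}\min\{1,(h/t)^2\}$. The right side of Eq.(3) is at most $4he^{-h}\le e^{-h/2}\le\varepsilon$. $\square$

## 2 Proof of Lemma 2

Give $t$ the uniform law on $\{0,\dots,M\}$. The marks, read in random order, are then the draws of a Pólya urn that starts with one ball of each color. Thus $\xi$ is uniform on $\{0,\dots,K\}$. Norms below refer to these uniform laws.

Let $Ag=\mathbb E[g(\xi)\mid t]$, with adjoint $A^*h=\mathbb E[h(t)\mid\xi]$. Writing $(u)_d$ and $u^{(d)}$ for falling and rising factorials, we have

$$\mathbb E[(\xi)_d\mid t]=\frac{(K)_d}{(M)_d}(t)_d,\qquad \mathbb E[(t+1)^{(d)}\mid\xi]=\frac{(M+2)^{(d)}}{(K+2)^{(d)}}(\xi+1)^{(d)}.$$

For the second identity, note that if the urn has $a$ marked balls among $v$, one draw multiplies $a^{(d)}$ by $(v+d)/v$ in expectation.

Thus neither $A$ nor $A^*$ increases degree. Let $u_d$ and $v_d$ be the orthonormal polynomials on $\{0,\dots,K\}$ and $\{0,\dots,M\}$, with positive leading coefficients. For $i<d$, we have $\langle Au_d,v_i\rangle=\langle u_d,A^*v_i\rangle=0$. Hence $Au_d=\sigma_dv_d$ and $A^*v_d=\sigma_du_d$ for $d\le K$, while $A^*v_d=0$ for $d>K$. Comparing leading coefficients gives

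$$-\ln\sigma_d^2=\sum_{i=1}^d\Big[\psi\Big(\frac i{K+1}\Big)-\psi\Big(\frac i{M+1}\Big)\Big],\qquad\psi(u)=\ln\frac{1+u}{1-u}.\tag{4}$$

In particular, $\sigma_d$ is non-increasing.

(a) Expanding $P$ in the $v_d$ yields $g$ with $Ag=P$ and $\|g\|_2\le1/\sigma_D$. Let $\alpha=(D+1)/(K+1)\le1$. By Eq.(4),

$$-\ln\sigma_D^2\le(K+1)\int_0^\alpha\psi=(K+1)\sum_{i\ge1}\frac{\alpha^{2i}}{i(2i-1)}\le2\ln2\cdot(K+1)\alpha^2.$$

The claim follows from $\max|g|\le\sqrt{K+1}\,\|g\|_2$.

(b) The difference $h$ of the two densities satisfies $\|h\|_2^2\le2(M+1)$ and is orthogonal to $v_0,\dots,v_D$. The distance in question is $\frac12\|A^*h\|_1$. It is zero if $D=K$, and at most $\sqrt M\,\sigma_{D+1}$ otherwise. Since $\psi'\ge2$, Eq.(4) gives

$$-\ln\sigma_d^2\ge d^2\Big(\frac1{K+1}-\frac1{M+1}\Big)\ge\frac{d^2}{6K}.$$

Taking $d=D+1$ completes the proof. $\square$

## 3 Proof of Theorem 2

Suppose that an empirical risk equals $\frac1n\sum_ia_i\ell_{j_i}(\boldsymbol f(\boldsymbol x_i))$ plus a constant, with i.i.d. terms and $|a_i|\le B$. Suppose also that, up to an additive constant, its expectation is within $\delta$ of $R(\boldsymbol f)$ for all $\boldsymbol f$. Symmetrization and contraction give

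$$\mathbb E\sup_{\boldsymbol f\in\mathcal F}\big(\mathbb E\widehat R(\boldsymbol f)-\widehat R(\boldsymbol f)\big)\le2B\sqrt{\Gamma/n}.$$

Its minimizer therefore satisfies

$$\mathbb E\,R(\hat{\boldsymbol f})-\inf_{\mathcal F}R\le2\delta+2B\sqrt{\Gamma/n}.\tag{5}$$

For Eq.(2), Theorem 1 gives $\delta=\varepsilon/7$, and Lemmas 1 and 2 give $B^2\le4q^3\exp(C\Delta^2/K)$. For the stated $n$, the last term of Eq.(5) is at most $\varepsilon/2$. $\square$

## 4 Proof of Lemma 3

Let $V_1$ consist of the $W$ buffer labels connected to $S$. Each has its own parent edge in a spanning forest rooted at $S$, so $W\le|E|$.

Answers inside $S$, and answers involving the remainder, are fixed. Every other pair of $E$ lies inside $V_1\cup S$ or inside $V\setminus V_1$. Given the positions of the labels of $V_1$, the relative order of $V\setminus V_1$ is uniform, so its answers contribute a factor independent of $t$. The order on $V_1\cup S$ is a uniform order of $V_1$ with $S$ inserted at an independent position of law $H_{M,W}(\cdot\mid t)$.

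The probability of an answer pattern is thus a nonnegative combination of the functions

$$H_{M,W}(i\mid t)=\binom ti\binom{M-t}{W-i}\Big/\binom MW,$$

which proves (a).

For (b), fix the strategy's internal randomness. Each transcript $\omega$ is an answer pattern on a fixed set of at most $K$ pairs. A sample of size $W$ can be drawn from a sample of size $K$, so

$$\Pr(\omega\mid t)=\sum_{i=0}^K\kappa(\omega,i)\,H_{M,K}(i\mid t)\quad\text{for some }\kappa\ge0.$$

The $K+1$ functions $H_{M,K}(i\mid\cdot)$ sum to one. They are linearly independent, because by Lemma 2(a) they span the polynomials of degree at most $K$. Summing over $\omega$ therefore forces $\sum_\omega\kappa(\omega,i)=1$ for each $i$. Thus $\kappa$ is the required Markov kernel. $\square$

## 5 Proof of Lemma 4

We use two published degree bounds, in their univariate forms.

- **[Nayak and Wu, 1999].** Let $1\le h\le s\le N/2$. A polynomial that lies in $[-\frac13,\frac43]$ on $\{0,\dots,N\}$, is at least $\frac23$ at $s-h$, and is at most $\frac13$ at $s$ has degree $\Omega\big(\sqrt{N/h}+\sqrt{N(s-h)}/h\big)=\Omega(\sqrt{Ns}/h)$.
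- **[Buhrman et al., 1999].** For $0<\alpha\le\frac13$, a polynomial within $\alpha$ of $I(t=0)$ on $\{0,\dots,N\}$ has degree $\Omega\big(\min\{N,\sqrt{N\ln(1/\alpha)}\}\big)$.

Put $\delta=32\varepsilon<1/6$. Let $P$ be a polynomial of least degree that is within $\delta$ of $\rho$ on $\{0,\dots,M\}$. It is not constant, so we may call its degree $D+1$.

Let $h=\lceil6\delta s\rceil\le s$. The function $\frac sh(\rho(t)-\rho(t+h))$ lies in $[0,1]$, equals $1$ at $s-h$, and equals $0$ at $s$. The polynomial $\frac sh(P(t)-P(t+h))$ approximates it within $1/3$ on $\{0,\dots,M-h\}$. The first bound gives

$$D+1\ge c\min\big\{\sqrt{Ms},\ \sqrt{M/s}\,/\varepsilon\big\}.$$

If $\delta s>1/3$, this is at least $c\sqrt{Mb}$.

If $\delta s\le1/3$, it is at least $c\sqrt{Ms}$. Moreover, $sP(t+s-1)$ is then within $\delta s$ of $I(t=0)$ on $\{0,\dots,M-s+1\}$. The second bound gives

$$D+1\ge c\min\big\{M,\sqrt{M\ln(1/(\delta s))}\big\}.$$

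Since $b\le s+\ln(32s)+\ln(1/(\delta s))$, we again obtain $D+1\ge c\Delta(M)$.

The uniform distance from $\rho$ to the polynomials of degree at most $D$ exceeds $\delta$. By linear programming duality, some signed measure with $\ell_1$ norm $2$ annihilates these polynomials and integrates $\rho$ to more than $2\delta$. It annihilates constants, so its positive and negative parts are probability measures. These are $\mu_0$ and $\mu_1$. $\square$

## 6 Proof of Theorem 3

Let $\boldsymbol x$ be constant, and put $\eta_j=\mathbb E\big[y_j/(|\boldsymbol y|(q-|\boldsymbol y|))\big]$. Considering each pair separately shows that $\boldsymbol\eta$ is a Bayes scoring function and that the excess risk is

$$\mathcal E(\boldsymbol f)=\sum_{j,k}(\eta_j-\eta_k)_+\,\phi(f_j-f_k).\tag{6}$$

**Two hard distributions.** Fix disjoint label sets $A_0,A_1$ of size $a=\lfloor q/4\rfloor\ge q/8$, and a buffer disjoint from them of size $M$, where $4s\le M\le q-2a$. Take $D,\mu_0,\mu_1$ from Lemma 4. For $z\in\{0,1\}$, generate an example as follows.

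1. Draw $i\in\{0,1\}$ uniformly, and let $S$ be a uniform ordered $s$-tuple of distinct labels from $A_i$.
2. Draw $t$ from $\mu_0$ if $i=z$, and from $\mu_1$ otherwise.
3. Let $T$ be the insertion order, with the remainder in index order. Declare its first $s$ labels relevant.

The annotator is transitive and consistent. For $j\in A_z$ and $k\in A_{1-z}$,

$$\eta_j-\eta_k=\frac{\mathbb E_{\mu_0}\rho-\mathbb E_{\mu_1}\rho}{2a(q-s)}>\frac{32\varepsilon}{aq}.$$

Summing Eq.(6) over these $a^2$ pairs gives $\mathcal E_0(\boldsymbol f)+\mathcal E_1(\boldsymbol f)>4\varepsilon$ for every $\boldsymbol f$. Let $\mathcal F$ consist of the two Bayes scoring functions. If the two laws of the learner's entire transcript are within total variation distance $1/2$, its two expected excess risks sum to more than $2\varepsilon$, so it is not $\varepsilon$-accurate.

Suppose that, given any history, the two laws of one instance's transcript are within distance $\tau$. Coupling the instances one at a time shows that

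$$\text{an }\varepsilon\text{-accurate learner must have }n\tau>1/2.\tag{7}$$

Since $(i,S)$ has the same law under both distributions, we may condition on it when bounding $\tau$.

**Parts (a) and (b).** Take $M=q-2a\ge q/2$, so that $D+1\ge c\Delta$. If $K\le D$, Lemma 3(a), applied to each possible transcript, gives $\tau=0$. This proves (a). If $D<K\le q/4$, Lemmas 3(b) and 2(b) give

$$\tau\le\sqrt q\,\exp\big(-(D+1)^2/(12K)\big).$$

With Eq.(7), this proves (b).

**Part (c).** Use the block $S=\{1\}$ and a buffer of all other labels, with the first $s$ labels relevant. Let $t$ have one of the two laws

$$\frac1q\pm\alpha(-1)^t\binom{q-1}t,\qquad\alpha=\frac{2^{-q}}q.$$

Their moments agree up to order $q-2$, so by Lemma 3(a) the transcripts have the same law. On the other hand,

$$\Pr(y_1=1)=\frac sq\pm\alpha(-1)^{s-1}\binom{q-2}{s-1},$$

and the other labels share the remaining expected count equally. Label 1 is therefore strictly best under one law and strictly worst under the other. By Eq.(6), the two excess risks of any output sum to a positive amount independent of $n$. $\square$

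## 7 Proof of Theorem 4

**Lower bound.** We choose a buffer so small that the random pairs rarely connect much of it to the block. Use the two hard distributions above with $M=\lfloor Q/25\rfloor\ge5s$, so that $D+1\ge c\Delta(Q)$. By Lemma 3(a), the answers have the same conditional law under both distributions whenever $W\le D$. Hence $\tau\le\Pr(W\ge k)$, where $k=D+1$.

If $W\ge k$, a breadth-first search from $S$ finds $k$ buffer labels, each joined to a parent in $S$ or among themselves, by $k$ distinct edges. Any $k$ given edges are all sampled with probability at most $p^k$, where $p=K/\binom q2\le3K/q^2$. Therefore

$$\tau\le\binom Mk(s+k)^kp^k\le e^s(eMp)^k\le e^s\Big(\frac{\min\{1,K/q\}}e\Big)^k.$$

Eq.(7) gives (a).

**Upper bound.** From $K$ distinct uniform pairs, the learner can simulate $K$ i.i.d. uniform pairs by repeating earlier pairs with the appropriate probabilities. We work with such pairs. Put $m=\min\{q,\lceil180Q\ln q\rceil\}$.

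*Screening.* We first select a set $U$ of $m$ labels. If $m=q$, take all labels. Otherwise $K>180q$ and $Q=q^2/K$. In that case, let $U$ consist of the $m$ labels with the fewest defeats in the first $\lfloor K/2\rfloor$ pairs.

The number of such defeats of label $j$ is binomial with mean $p_1t_j$, where $p_1=\lfloor K/2\rfloor/\binom q2\ge2/(3Q)$. Put $\nu=p_1m/4\ge30\ln q$. A relevant label has mean at most $\nu/2$, since $m\ge8s$. A label with $t_j\ge m/2$ has mean at least $2\nu$.

By Chernoff's bounds, except with probability $qe^{-\nu/6}\le q^{-4}$, all relevant labels have fewer than $\nu$ defeats and all labels with $t_j\ge m/2$ have more. At most $m$ labels have $t_j<m/2$, by the first observation in the proof of Lemma 1. So $U$ contains every relevant label, except with probability $q^{-4}$.

*Estimation.* Take $P$ from Lemma 1 for $m$ labels and accuracy $\varepsilon/8$. Let $D=\max\{1,\deg P\}$, and take $g$ from Lemma 2(a) for samples of size $D$ from $m-1$ items. At least $D$ pairs remain unused: by the hypothesis on $K$ if $m=q$, and because $K>180q$ otherwise.

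Draw $j$ uniformly from $U$. Let $Z$ indicate that the next $D$ pairs join $j$ to $D$ distinct members of $U$. Given the example, $U$ and $j$, this event has the known probability

$$\pi_0=(m-1)_D\Big/\binom q2^D\ge q^{-2D},$$

and on this event the opponents form a uniform subset of $U\setminus\{j\}$. Let $\xi$ count the defeats of $j$ in these pairs. Give the term $\ell_j(\boldsymbol f(\boldsymbol x))$ the weight

$$\frac{m(q-1)}{s(q-s)}\cdot\frac{Z\,g(\xi)}{\pi_0}.$$

Given the example and $U$, the weighted term has expectation

$$\frac{q-1}{s(q-s)}\sum_{j\in U}P(t_j^U)\,\ell_j(\boldsymbol f(\boldsymbol x)),$$

where $t_j^U$ counts the labels in $U$ that beat $j$.

When $U$ contains all relevant labels, Lemma 1 applies to the tournament on $U$, and the error relative to the first term of Eq.(1) is at most $\varepsilon/7$. Otherwise the error is at most $3q$. Hence Eq.(5) holds with

$$\delta=\varepsilon/7+3q^{-3}\le\varepsilon/4,\qquad B\le q^{CD}.$$

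As $\varepsilon\ge1/q$, it follows that $n\ge\Gamma q^{C\Delta(m)}$ instances suffice. Finally, $\Delta(m)\le(m/Q)\Delta(Q)\le C\Delta(Q)\ln q$, and $m=q$ when $K\le q$. This proves (b). $\square$

## 8 Proof of Theorem 5

**Upper bound.** Let $s'=|\boldsymbol y|$. Take the envelope from the proof of Lemma 1 and raise it to $2$ on $\{s,\dots,s'-1\}$. The result is an envelope for the threshold $s'$, so Eq.(3) gives

$$\sum_j|P(t_j)-y_j|\le\varepsilon s/8+4r.$$

Eq.(1) holds with $s'$ in place of $s$. Replacing its leading coefficient by the one for $s$ changes its first term by at most

$$(q-1)s'\,\Big|\frac1{s'(q-s')}-\frac1{s(q-s)}\Big|\le\frac{2r}s,$$

and its second term does not depend on $\boldsymbol f$. Thus Eq.(5) applies with $\delta=\varepsilon/7+7r/s$, which gives the claim.

**Lower bound.** Take $A_0,A_1$ as in the proof of Theorem 3, and draw $i\in\{0,1\}$ uniformly. The annotator ranks $s$ fixed labels outside $A_0\cup A_1$ first, then a uniform $r$-subset of $A_i$, and then the rest, each part in index order. Under distribution $z$, the first $s+r$ labels are relevant if $i=z$, and the first $s$ otherwise.

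The law of $T$ does not depend on $z$. However, $\eta_j\ge r/(4asq)$ on $A_z$ and $\eta_j=0$ on $A_{1-z}$. By Eq.(6), every output satisfies

$$\mathcal E_0+\mathcal E_1\ge\frac{ar}{4sq}\ge\frac r{32s}.$$

With $\mathcal F$ consisting of the two Bayes scoring functions, one of the two expected excess risks is at least $r/(64s)$. $\square$
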